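# A Short Proof of the $O(n^2H)$ Bound for the Local Access Telecommunication Network Design Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cho showed that the Local Access Telecommunication Network (LATN) Design problem can be solved in $O(n^2H)$ time, where $n$ is the number of customer nodes and $H$ is the largest concentrator capacity. In this problem the network is a tree, demands and capacities are positive integers, routing is non-bifurcated and contiguous, and every cable has a nonnegative fixed-plus-linear cost. Cho's proof applies Limited Column Generation to an exponentially large linear program and maintains up to a quadratic number of centered knapsack problems on-line. We derive the bound from two elementary recurrences. A branch that supplies its predecessor acts as a single concentrator, so the location of the real concentrator need not be recorded. The problem then splits into at most $2n+1$ tree knapsack computations, each done from scratch in $O(nH)$ time, and $O(nH)$ storage suffices. The same recurrences also give the $O(n^2H)$ time bound for Limited Column Generation itself.

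## 1 Introduction

A Local Access Telecommunication Network (LATN) joins customers to a switching center along a tree. The circuits of a customer may run on cables all the way to the center, or they may end at a concentrator of limited capacity. The LATN Design problem asks for the cheapest combination of cables and concentrators when nothing has yet been installed. In the more general Expansion problem, some cable is already in place. These models are discussed by Balakrishnan, Magnanti and Wong [2].

Cho [4, Theorem 2] proved that the Design problem with $n$ customers and maximum concentrator capacity $H$ can be solved in $O(n^2H)$ time. The proof has three layers. First, the problem is written as a linear program with one variable per subtree, and a theorem of Shaw [11] is quoted to solve it in $n+1$ pivots by Limited Column Generation. Second, the Locally Most Violated (LMV) reduced costs, which select the pivots, are expressed through a Centered Tree Knapsack Problem for each pair of a root and a concentrator site below it. Solving these separately would take $O(n^3H)$ time. Third, the knapsack tables are therefore passed from root to root and corrected after each pivot, and a telescoping sum bounds the work. Cho [5] later applied Limited Column Generation to capacitated facility location on trees.

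Flippo, Kolen, Koster and van de Leensel [7] gave a direct dynamic program that covers the Expansion problem as well. It takes $O(nH^2)$ time and $O(nH)$ storage, so it does not give Cho's bound when $H$ is large compared with $n$. For a single Tree Knapsack Problem, the quadratic pseudo-polynomial factor is avoided by the "left-right" method of Johnson and Niemi [8] and its depth-first form due to Cho and Shaw [6]. Kumabe, Maehara and Sin'ya [9] make the principle explicit and generalize it: a finished table should start the next computation, instead of being convolved with the result.

We prove Cho's bound, for the same model, without any of the three layers. We ask only which neighbor supplies the root of a subtree, and never where the concentrator is. If the supplier is a successor $w$, the whole branch at $w$ behaves like one concentrator with an already known cost function, and the remainder is an ordinary tree knapsack computation. There is at most one such computation for each node and one for each edge, which gives the bound at once.

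The ingredients have known sources. Indexing the cost of a subtree by the load that it takes from outside is the approach of [7], and the knapsack recurrence is that of [6, 8], started from a given table as in [9]. Our contribution is the decomposition in Lemma 3.1, which lets them be combined.

Section 2 describes the problem. Sections 3 and 4 contain the whole proof of the bound. Since Cho states his theorem for Limited Column Generation, Section 5 deduces that form as well. Section 6 concludes.

## 2 Problem Description

The nodes $0,1,\dots,n$ of the tree are labeled in Depth-First-Search order, and the root $0$ is the switching center. We write $p_j$ for the predecessor of $j$, $S(j)$ for its set of successors, and $P[k,j]$ for the set of nodes on the path from $k$ to $j$. The *branch* $T(j)$ consists of $j$ and all its descendants. It is an interval $\{j,\dots,LAST(j)\}$ of labels. For a vector $u$ and a node set $X$, let $u(X)=\sum_{j\in X}u_j$.

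Customer $j\ge1$ has an integer demand $d_j$ with $1\le d_j\le H$, and $d_0=0$. Arc $j$ is $(p_j,j)$ and arc $-j$ is $(j,p_j)$. Arc $e$ has a fixed cost $F_e$ and a unit cost $c_e$. The concentrator modules have positive integer capacities $h^1<\dots<h^m=H$. At node $i$, module $t$ has a fixed cost $\hat F_i^t$ and a unit cost $\hat c_i$. All costs are nonnegative, and arithmetic operations take unit time. The problem, as formulated in [4], is

$$
(D)\qquad
\begin{array}{ll}
\min & c^Tx+F^Ty+\hat c^T\hat x+\sum_t(\hat F^t)^T\hat y^t\\[2pt]
\text{s.t.} & Ax+\hat x=d,\qquad 0\le x\le My,\qquad 0\le\hat x\le\sum_t h^t\hat y^t,\\[2pt]
& y_i+\sum_t\hat y_i^t+\sum_{w\in S(i)}y_{-w}=1,\qquad i=1,\dots,n,\\[2pt]
& y,\ \hat y^t\ \text{binary},
\end{array}
$$

where $(Ax)_i$ is the net inflow at customer $i$ and $M$ is the total demand.

We restate $(D)$ in words. Its last equation gives each customer $i$ a single *supplier* $\sigma(i)$, which is either a neighbor or $i$ itself. In the latter case $i$ holds a concentrator. Two neighbors cannot supply each other, because nothing would then meet their demands.

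Accordingly, a *design* on a node set $W$ is a map $\sigma:W\to W$ that sends each node to itself or to a neighbor, interchanges no two nodes, and fixes $0$ if $0\in W$. The *route* $j,\sigma(j),\sigma(\sigma(j)),\dots$ of a node $j$ never turns back, so it is a path ending at a concentrator. The *load* of $i$ is the total demand of the nodes whose routes contain $i$. A node $i$ with load $\ell$ pays

$$
\begin{array}{ll}
F_i+c_i\ell & \text{if }\sigma(i)=p_i,\\[2pt]
F_{-w}+c_{-w}\ell & \text{if }\sigma(i)=w\in S(i),\\[2pt]
f_i(\ell):=\hat c_i\ell+\min\{\hat F_i^t\mid h^t\ge\ell\} & \text{if }\sigma(i)=i,
\end{array}
\tag{2.1}
$$

where $f_i(\ell)=\infty$ for $\ell>H$. The cost of a design is the sum of these payments.

By flow conservation, each customer in $(D)$ receives at least its load, and exactly its load if the arcs into node $0$ are left unused. Since costs are nonnegative, $(D)$ asks for a cheapest design on $T(0)$.

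Two conventions for the switching center occur in [4]. In $(D)$ it is a free source, so $f_0\equiv0$. In the tree-partitioning formulation it is a capacitated site like the others, so $f_0$ is as in (2.1). We cover both. We work with the second, and treat the first at the end of the proof of Theorem 1.

## 3 Decomposition by the Supplier of the Root

For an integer $h\ge0$, define

$$
G_k(h)=\text{the least cost of a design on }T(k)\text{ when the demand at }k\text{ is raised by }h.
$$

The optimal value is $G_0(0)$. It is finite, since every node may have its own concentrator. For $h>H$ we have $G_k(h)=\infty$.

Call a node set $Y$ *closed* if it contains all successors of its members. Such a set is a disjoint union of branches $T(r)$ with no edges between them, and we call these nodes $r$ its *roots*. The least cost of a design on $Y$ is therefore

$$
Z(Y)=\sum_{r\text{ a root of }Y}G_r(0).
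$$

In a design on $T(k)$, the supplier of $k$ belongs to $N(k)$, where $N(0)=\{0\}$ and $N(k)=\{k\}\cup S(k)$ for $k\ge1$. With each $w\in N(k)$ we associate a closed set $U=U_{kw}$ and a function $\varphi$:

$$
\begin{array}{lll}
U=T(k)\setminus\{k\}, & \varphi(\ell)=f_k(\ell) & \text{if }w=k,\\[2pt]
U=T(k)\setminus(\{k\}\cup T(w)),\quad & \varphi(\ell)=F_{-w}+c_{-w}\ell+G_w(\ell)\quad & \text{if }w\ne k.
\end{array}
$$

The second line treats the branch $T(w)$ as a concentrator placed at $k$. For $j\in U$, the cost of attaching $j$ to $k$ is

$$
a_j=F_j+d_j\sum_{i\in P[k,j]\setminus\{k\}}c_i .
$$

The subproblem for the pair $(k,w)$ is to decide which nodes to attach. For a closed set $W\subseteq U$, put

$$
Q_{kw}(W,h)=\min_{Y\subseteq W,\ Y\text{ closed}}\Big\{Z(Y)+a(W\setminus Y)+\varphi\big(h+d(W\setminus Y)\big)\Big\}. \tag{3.1}
$$

**Lemma 3.1.** *For every node $k$ and every $h\ge0$,*

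$$
G_k(h)=\min_{w\in N(k)}Q_{kw}(U_{kw},\,h+d_k). \tag{3.2}
$$

**Proof:** Fix $w\in N(k)$. We claim that the designs on $T(k)$ with $\sigma(k)=w$ are exactly the maps assembled from

(a) a design on a closed set $Y\subseteq U$,

(b) the assignment $\sigma(j)=p_j$ on $X=U\setminus Y$, and

(c) a design on $T(w)$, if $w\ne k$.

Such a map interchanges no two nodes, so it is a design. Conversely, given a design, let $X$ consist of the nodes of $U$ whose routes contain $k$. The route of $j\in X$ begins with the path from $j$ up to $k$, so $\sigma(j)=p_j\in X\cup\{k\}$. Hence $Y=U\setminus X$ is closed. A route can leave $U$ only through $k$, so $\sigma$ maps $Y$ into itself. If $w\ne k$, then $\sigma(w)\ne k$, so $\sigma$ also maps $T(w)$ into itself. This proves the claim.

Now fix $Y$ and add up the payments. The cheapest choice in (a) costs $Z(Y)$. A node $i\in X$ pays $F_i+c_i\,d(X\cap T(i))$, and collecting the coefficient of each $d_j$ shows that these payments total $a(X)$. The load of $k$ is $\ell=h+d_k+d(X)$. If $w=k$, then $k$ pays $f_k(\ell)$. Otherwise $k$ pays $F_{-w}+c_{-w}\ell$, and the loads in $T(w)$ are those obtained by raising the demand at $w$ by $\ell$, so the cheapest choice in (c) costs $G_w(\ell)$. In both cases the least total is $Z(Y)+a(X)+\varphi(\ell)$. Minimizing over $Y$ and $w$ gives (3.2). □

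The right side of (3.2) involves $G_j$ only for $j>k$. This leads to the following algorithm.

**Algorithm 1.**

```
begin
  for k := n down to 0 do
  begin
    G_k(h) := ∞ for h = 0,...,H;
    for each w in N(k) do
    begin
      compute the table Q_kw from scratch;     {comment: Section 4}
      G_k(h) := min{ G_k(h), Q_kw(U_kw, h + d_k) } for h = 0,...,H;
    end
  end
end
```

**Theorem 1.** *Under either convention for the switching center, the optimal value and an optimal solution of the LATN Design problem of Section 2 can be found in $O(n^2H)$ time and $O(nH)$ storage.*

**Proof:** Since $m\le H$, all the functions $f_i$ can be tabulated in $O(nH)$ time. Algorithm 1 is correct by Lemma 3.1. It considers at most $2n+1$ pairs $(k,w)$, one per node and at most one per edge. Lemma 4.1 below handles each pair in $O(nH)$ time and storage. Only the $f_i$, the $G_i$ and the current table are kept, so both bounds hold for the optimal value.

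To build a design attaining a finite value $G_k(h)$, repeat the computation at $k$ to find a minimizing $w$ in (3.2) and a minimizing $Y$ in (3.1). Set $\sigma(k)=w$ and $\sigma(j)=p_j$ on $U\setminus Y$, and discard the table. Continue with $G_r(0)$ for each root $r$ of $Y$ and, if $w\neq k$, with $G_w(h+d_k+d(U\setminus Y))$. These values concern disjoint branches below $k$, so no node is treated twice. Starting from $G_0(0)$, we obtain an optimal design within the same bounds.

Finally, if $f_0\equiv0$, only the pair $(0,0)$ changes. Then $Q_{00}(W,h)$ does not depend on $h$, and we use recurrence (4.1) with the argument $h$ deleted. □

## 4 Solving the Subproblem

Fix a pair $(k,w)$ and write $Q=Q_{kw}$. We evaluate $Q$ by the tree knapsack recurrence of [6, 8].

**Lemma 4.1.** *Given $f_k$ and the functions $G_j$ for $j>k$, all values $Q(U,h)$ can be computed in $O(nH)$ time and storage. A minimizing $Y$ for any finite value can then be found in $O(n)$ time.*

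**Proof:** We have $Q(\emptyset,h)=\varphi(h)$, and $Q(W,h)=\infty$ for $h>H$. Let $W\subseteq U$ be closed and nonempty. Its smallest node $j$ is one of its roots. The closed subsets of $W$ that omit $j$ are the closed subsets of $W\setminus\{j\}$. Those that contain $j$ are the sets $T(j)\cup Y'$, where $Y'$ is a closed subset of $W\setminus T(j)$, and for these $Z(T(j)\cup Y')=G_j(0)+Z(Y')$. Hence

$$
Q(W,h)=\min\big\{\,a_j+Q(W\setminus\{j\},\,h+d_j),\ \ G_j(0)+Q(W\setminus T(j),\,h)\,\big\}. \tag{4.1}
$$

Both $\{j\}$ and $T(j)$ are intervals of labels beginning at $j$. Thus, starting from $U$, the recurrence meets only final segments of $U$ in label order. There are $|U|+1\le n+1$ of these, and each nonempty one is identified by its first node.

One pass down $T(k)$ gives all the $a_j$. We then fill the table in order of increasing $|W|$, for $h=0,\dots,H$, in constant time per entry. Following the minimizing terms of (4.1) from $(U,h)$ yields $Y$ in at most $|U|$ steps. □

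This completes the proof of Theorem 1.

## 5 Computing the LMV Reduced Costs

We now show that the numbers $G_k(0)$ determine the reduced costs and dual variables of Limited Column Generation. The passage from a tree recursion to dual variables used here goes back to Bárány, Edmonds and Wolsey [3]; see also [1, 10].

For a subtree $T$, let $r(T)$ be its smallest node. Let $c_T$ be the least cost of a design on $T$ with exactly one concentrator. This is the column cost in [4]. (There the smallest sufficient module is charged. If it is not the cheapest one, redefine $f_i$ accordingly; our proofs do not depend on the finite values of $f_i$.)

The procedure starts with $\pi_k=c_{\{k\}}$ and with $\{k\}$ as the $k$-th column, for every $k$. For $k=n,\dots,0$ it finds the LMV reduced cost

$$
\gamma_k^*=\max_{r(T)=k}\{\pi(T)-c_T\}
$$

and a maximizer $T_k^*$. If $\gamma_k^*>0$, then $T_k^*$ becomes the $k$-th column and $\pi_k$ is decreased by $\gamma_k^*$. The output is the value $\sum_k\pi_k$ together with a partition. The partition consists of column $0$ and, recursively, column $r$ for each root $r$ of the uncovered set.

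**Theorem 2.** *For the problem of Section 2, let $\pi_k^*=G_k(0)-\sum_{j\in S(k)}G_j(0)$. Then $\gamma_k^*=c_{\{k\}}-\pi_k^*$ for all $k$. Limited Column Generation returns the optimal value and an optimal partition, and it can be carried out in $O(n^2H)$ time.*

**Proof:** In a design on $T(k)$, the nodes that use the same concentrator as $k$ form a subtree $T$ with $r(T)=k$, and $T(k)\setminus T$ is closed. Therefore

$$
G_k(0)=\min_{r(T)=k}\{c_T+Z(T(k)\setminus T)\}. \tag{5.1}
$$

Since $\pi^*(T(r))=G_r(0)$ for every $r$, we have $\pi^*(T)=G_k(0)-Z(T(k)\setminus T)$. So $\max_{r(T)=k}\{\pi^*(T)-c_T\}=0$, and the maximizers are the minimizers in (5.1).

Suppose that $\pi_j=\pi_j^*$ for all $j>k$ when iteration $k$ begins. Then $\pi(T)-\pi^*(T)=c_{\{k\}}-\pi_k^*$ for every $T$ with $r(T)=k$, so this constant is $\gamma_k^*$. The subtree $\{k\}$ has reduced cost $0$, so either $\gamma_k^*>0$, or $\gamma_k^*=0$ and $\{k\}$ is a maximizer. In both cases the iteration ends with $\pi_k=\pi_k^*$ and with a minimizer of (5.1) in column $k$. By induction the output value is $\pi^*(T(0))=G_0(0)$. Repeated use of (5.1) shows that the output partition has this cost.

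For the time bound, run Algorithm 1 alongside the procedure and keep all its tables, using $O(n^2H)$ storage. An optimal design on $T(k)$ can then be traced as in Theorem 1 without recomputation. This takes $O(n)$ time, because the trace spends constant time on each node and each pair $(k',w)$ that it examines. The nodes that share the concentrator of $k$ in this design give $T_k^*$. All columns together thus take $O(n^2)$ additional time. □

## 6 Conclusions

The $O(n^2H)$ bound for the LATN Design problem follows from recurrences (3.2) and (4.1) and from counting the nodes and edges of the tree. It needs no linear programming, rerooting, on-line correction or amortized analysis. Dropping the concentrator site from the state also replaces the three-dimensional arrays of [4] by two-dimensional ones. We have not compared the two algorithms experimentally.

The proof uses the fixed-plus-linear cable costs of the Design model when it rewrites the payments on $X$ as $a(X)$. We claim nothing for the Expansion problem, or for variants with arbitrary costs of assigning customers to sites, where the location of the concentrator would matter again.
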